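# WHEN DEPTH–WIDTH EXCHANGE LAWS MULTIPLY: THE FRONTIER OF HIERARCHICAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pipeline search is often organized in levels, with training choices tuned inside each architecture. We determine how many feedback rounds such problems need when $b$ evaluations run in parallel. The number of levels $K$ is fixed. Level $k$ has covering exponent $d_k$ and a Lipschitz value function with sharp growth, and $\Lambda$ bounds the coupling between consecutive levels. Evaluations are exact, or accurate to a small fixed fraction of the target regret $\varepsilon$. In the worst case over such spaces and objectives, the number of rounds is

$$\Theta\left(\Big(1+\frac{\log(1/\varepsilon)}{\log b}\Big)\Big(1+\frac{\log\min\{\Lambda,1/\varepsilon\}}{\log b}\Big)^{K-1}\right).$$

When $\Lambda\ge1/\varepsilon$ and $1\ll\log b\ll\log(1/\varepsilon)$, the per-level costs multiply with leading constant one: the frontier is $(1+o(1))\prod_k d_k\log(1/\varepsilon)/\log b$. A deterministic speculative search attains these bounds, and the lower bounds apply to randomized policies. If $\log b\gg\log\log(1/\varepsilon)$, they also hold on cubes with every level convex, even with gradient feedback.

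## 1 INTRODUCTION

An architecture can be judged only after its training choices have been tuned, and a small change of architecture may move the best training choices a long way. Each level of such a search can be well conditioned while the joint problem is not. This matters for parallel search, because the width needed for a depth–width exchange grows with the condition number.

Anonymous (2027) shows that a Lipschitz objective with sharp growth and covering exponent $d$ can be optimized in $O(1+d\log(1/\varepsilon)/\log(b/\nu_{\rm eff}))$ rounds. The overhead $\nu_{\rm eff}$ is at least the $d$-th power of the global condition number. Appendix D.6.1 of that paper proposes hierarchical search when this number is large, and notes that its theorem does not yield a bound summed over levels. We ask what the true bound is.

Let $N_k=d_k\log(1/\varepsilon)/\log b$ be the cost of level $k$ on its own. One might hope for $\sum_kN_k$ rounds. Under the conditions of Section 3, with strong coupling and $1\ll\log b\ll\log(1/\varepsilon)$, the answer is

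$$N^\star=(1+o(1))\prod_{k=1}^KN_k.$$

So no policy achieves the sum. On the other hand, width buys more than it does on a single level: the speedup over sequential search has order $\log^Kb$.

The contributions, all for a fixed number of levels, are the following.

- We determine the **worst-case hierarchical frontier** up to constant factors at every width, accuracy and coupling. For $K\ge2$, a summed bound holds exactly when $\log\min\{\Lambda,1/\varepsilon\}=O(\log b)$.
- We find the **leading constant** when $1\ll\log b\ll\log\min\{\Lambda,1/\varepsilon\}$, and give a speculative search that attains it.
- We show that **convexity of every level does not help**, even with gradients, when $\log b\gg\log\log(1/\varepsilon)$.

## 2 Related Work

**Single-level parallel search.** Speedups of order $\log b$ are classical for unimodal search (Karp & Miranker, 1968) and sorted tables (Snir, 1985). Liu (2026) proves such a law against randomized policies for one-dimensional weakly convex functions. Munos (2011) analyzes sequential refinement under growth conditions, and Liu et al. (2024) study batched noisy feedback under two-sided growth. The closest result is the upper bound of Anonymous (2027). Our contribution concerns $K\ge2$.

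**Nested problems.** Nested optimization and its parallel variants are established methods (Sergeyev & Grishagin, 2001). Making each outer step pay for a new inner search is the idea behind the sequential $\Omega(\log^2)$ bound for planar Tarski fixed points (Etessami et al., 2020). It also appears in lower bounds for high-dimensional bilevel optimization (Chen et al., 2025). Our tree instances nest a common-prefix objective of LeadingOnes type, whose parallel complexity was studied by Badkobeh et al. (2014). We know of no earlier matching bounds on rounds against width for nested search.

**Speculation.** Evaluating possible futures before the present step is decided is used in simulated annealing (Witte et al., 1991) and in pre-fetching for Markov chains (Brockwell, 2006). Favoring the likeliest futures is the principle of disjoint eager execution (Uht & Sindagi, 1995). Our schedule applies this idea at all levels at once.

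## 3 Problem Formulation: The Hierarchical Frontier

We minimize a loss $f$ on $X_1\times\dots\times X_K$, where each $(X_k,\rho_k)$ is a metric space of diameter at most one. The *profiles* of $f$ are

$$F_K=f,\qquad F_{k-1}(u)=\min_{y\in X_k}F_k(u,y),$$

where $u=(x_1,\dots,x_{k-1})$ is a *prefix*. Thus $F_k$ is the loss after all later levels have been tuned, and $F_0=\min f$. A policy can evaluate only $f$.

Fix $d_1,\dots,d_K>0$, $\chi>1$ and $C_0\ge2^{1+\max_kd_k}$. For a *coupling* $\Lambda\in[1,\infty]$, assume:

**(H1) Covering.** For $0<r\le R\le1$, every closed ball of radius $R$ in $X_k$ contains an $r$-net of itself with at most $C_0(R/r)^{d_k}$ points.

**(H2) Sharp growth.** Every prefix $u$ has a minimizer $s(u)\in X_k$, and $F_k(u,y)-F_{k-1}(u)\ge\rho_k(y,s(u))$ for all $y$.

**(H3) Sensitivity.** For $h\le k$, replacing $x_h$ by $x_h'$ changes $F_k$ by at most $\chi\Lambda^{k-h}\rho_h(x_h,x_h')$. When $\Lambda=\infty$, only the case $h=k$ is imposed.

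These are levelwise forms of the covering, growth and Lipschitz conditions of Anonymous (2027), with one component per level and growth slope normalized to one. In our hard instances, the uniform prior on $X_k$ gives the $r$-optimal set of that level mass $\Theta(r^{d_k})$ for $\varepsilon\le r\le1$. So $d_k$ also plays the role of the prior exponent.

A policy knows the spaces and the parameters and may randomize. In each round it chooses at most $b$ designs and then observes their losses.

**Definition 1 (Hierarchical frontier).** $N^\star(\varepsilon,b,\delta;\Lambda)$ is the least $N\ge1$ with the following property. On any spaces satisfying (H1), some $N$-round policy reports $\hat x$ with $\Pr(f(\hat x)-F_0>\varepsilon)\le\delta$ for every $f$ satisfying (H2) and (H3).

Logarithms are to base two. Throughout, $\varepsilon\le1/2$, $b\ge2$, $\delta\in[0,1)$ is fixed, and

$$n=\log(1/\varepsilon),\quad \beta=\log b,\quad m=\min\{n,\log\Lambda\},\quad \bar d=\sum_kd_k,\quad P=K!\prod_kd_k.$$

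Unspecified constants depend only on $K,d_1,\dots,d_K,\chi,C_0,\delta$.

## 4 Conditions for a Summed Bound

### 4.1 Two volumes

The frontier turns out to be a ratio of two volumes. We describe them informally here; Appendix A contains the proofs.

**Work.** Resolving bit $j_1$ of the first level requires tuning the second level to about $j_1$ bits. A warm start supplies all but about $m$ of them, and each remaining bit poses the same problem one level down. The elementary tasks are therefore sequences $n\ge j_1\ge\dots\ge j_K\ge0$ with gaps at most $m$. Their volume is

$$V(n,m)=\operatorname{vol}\Big\{e\in\mathbb R_{\ge0}^K:\ \sum_ke_k\le n,\ \ e_k\le m\text{ for }k<K\Big\}.$$

**Capacity of a round.** Guessing $v_k$ unknown bits at each level $k$ takes about $2^{\sum_kd_kv_k}$ evaluations. One batch can afford essentially all guesses in the simplex $\sum_kd_kv_k\le\beta$, which has volume $\beta^K/P$.

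### 4.2 A hierarchical exchange law

**Theorem 1 (Frontier at every width).** *Under (H1)–(H3), for all $\varepsilon\le1/2$, $b\ge2$ and $\Lambda\in[1,\infty]$,*

$$N^\star=\Theta\Big(\big(1+n/\beta\big)\big(1+m/\beta\big)^{K-1}\Big).$$

**Theorem 2 (Leading constant).** *Under (H1)–(H3), if $\beta\to\infty$ and $m/\beta\to\infty$, then*

$$N^\star=(1+o(1))\,\frac{P\,V(n,m)}{\beta^K}.$$

With $N_k=d_kn/\beta$, the theorems give three regimes. The last two require $\beta\to\infty$.

| Coupling | Frontier |
|---|---|
| $m=O(\beta)$ | $\Theta(1+\sum_kN_k)$ |
| $\beta\ll m\ll n$ | $(1+o(1))\,K!\,(m/n)^{K-1}\prod_kN_k$ |
| $\beta\ll m=n$ | $(1+o(1))\prod_kN_k$ |

For two levels, Theorem 2 reads $N^\star\sim d_1d_2\,m(2n-m)/\beta^2$.

The lower bounds above use finite tree metrics. A mild condition on the width lets us replace them by a familiar class.

**Theorem 3 (Convex levels).** *Let the $d_k$ be integers and $X_k=[0,1]^{d_k}$ with the sup norm. Restrict to objectives satisfying (H2) and (H3) for which every $F_k(u,\cdot)$ is convex. Then Theorem 1 remains true for $b\ge n$, and Theorem 2 remains true if in addition $\beta/\log n\to\infty$. Both statements hold even if a query reveals the germ of $f$ at the queried design, and hence all derivatives that exist there.*

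All upper bounds are deterministic and tolerate arbitrary evaluation errors of size at most $\varepsilon/(4K)$. They therefore cover noise whose statistical floor is below this fraction of $\varepsilon$. The lower bounds allow exact values, so they also hold under added noise.

## 5 From Characterization to Search Design

An ordinary nested search splits its width as $b=b_1\cdots b_K$ and finishes each step before starting the next. Its guesses fill a box inside the simplex, and the largest such box has only a fraction $K!/K^K$ of the volume. To fill the whole simplex, we start future steps early and give less width to more distant ones.

### 5.1 Nested jobs

Let $b$ exceed a large constant $b_0$. Set

$$q=\sqrt\beta,\qquad Q=2^q,\qquad J=\lceil n/q\rceil,\qquad \gamma=\lceil m/q\rceil.$$

Put $r_j=Q^{-j}$ for $0\le j<J$, and $r_J=\varepsilon$. For $y\in X_k$, fix an $r_j/(2K\chi)$-net $\mathrm{Net}_j(y)$ of the ball of radius $r_{j-1}$ around $y$. By (H1) it can be taken to have at most $M^{d_k}$ points, where $M=c_1Q$ and $c_1=2K\chi C_0^{1/\min_kd_k}$. Finally, set

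$$B_0=q-1-\log c_1,\qquad w=\lceil B_0/\min_kd_k\rceil.$$

A *job* at level $k\le K$ has a prefix $u$, a *tail* $z^a\in X_k\times\dots\times X_K$, and indices $0\le a<\ell\le J$. It performs steps $j=a+1,\dots,\ell$ as follows.

1. Put $i=\max\{a,j-w\}$.
2. For each $y\in\mathrm{Net}_j(z_k^{j-1})$, call the *child* $(j,y)$. This is the level-$(k+1)$ job with prefix $(u,y)$, tail $(z^i_{k+1},\dots,z^i_K)$, and indices $\max\{0,i-\gamma-1\}$ and $j$.
3. Each child returns a tail and an observed loss. Choose the child with the smallest observed loss, and let $z^j$ be its $y$ followed by its returned tail.

The job returns $z^\ell$ and its observed loss. A job at level $K+1$ evaluates its prefix once. The root is a level-one job with an arbitrary tail and indices $0$ and $J$.

The warm start is deliberately $w$ steps old. This lets a child begin before the preceding steps are decided.

### 5.2 Speculation in one round

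In each round the root is offered the budget $B_0$. A job that is finished, or is offered a negative budget, does nothing. Otherwise, a job at level $K+1$ performs its evaluation.

Now let an unfinished job at level $k\le K$ be offered $B\ge0$. Let $j_0$ be its last completed step, with $j_0=a$ initially. It forms the sets

$$Y_0=\{z_k^{j_0}\},\qquad Y_v=\bigcup_{y\in Y_{v-1}}\mathrm{Net}_{j_0+v}(y).$$

For each $v\ge1$ with $j_0+v\le\ell$ and $vd_k\le B$, it offers $B-vd_k$ to every child $(j_0+v,y)$ with $y\in Y_v$. A child is created when first needed and keeps its state between rounds. Since $v\le w$, its warm start is already known.

After the evaluations return, jobs complete as many consecutive steps as they can, starting from the deepest level. Children on wrong branches are ignored.

**Proposition 1 (Upper bound).** *Assume (H1)–(H3), $b\ge b_0$, and evaluation errors at most $\varepsilon/(4K)$. The search uses at most $b$ evaluations per round and reports a design of regret at most $\varepsilon$. Its number of rounds is at most*

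$$\Big(1+\frac C{\sqrt\beta}\Big)\frac{P\,V(n+C\beta,\,m+C\beta)}{\beta^K}.$$

## 6 Hard Instances

A hard objective must hide outer progress until the inner levels have been tuned. It must also grow sharply in every inner variable. We obtain both properties from random gauges $T_k$, which measure the error at each level.

Take $n$ to be an integer; rounding it down only makes the problem easier. Fix an integer $\kappa\ge1$ such that $\theta=2^{-\kappa}$ satisfies $(1+\theta)/(1-\theta)^2\le\chi$. Put

$$A=2+2\bar d,\qquad g=\lfloor m-\log(1+KA)\rfloor,\qquad g'=g-\lceil\log(A+2)\rceil.$$

If $K\ge2$, assume that $m$ exceeds a constant $m_0$ large enough that $g'>\kappa$. If $K=1$, then $g$ and $g'$ play no role. Define pseudometrics on designs by $D_1=0$ and

$$D_{k+1}(x,x')=2^g\max\{D_k(x,x'),\rho_k(x_k,x_k')\}.\tag{1}$$

The randomness consists of finitely many independent *coins*. Each has a type $(k,i)$ with $1\le k\le K$ and $1\le i\le n$. Each design $x$ has a deterministic set $\mathcal C_{k,i}(x)$ of coins of type $(k,i)$. We require four properties.

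**(P1)** The gauge $T_k(x)\in[0,1]$ depends only on the first $k$ blocks of $x$. It vanishes when $x_k$ equals a center $s_k(x)$, which depends only on the earlier blocks. Moreover,

$$\rho_k(x_k,s_k(x))\le(1+\theta)T_k(x),\qquad |T_k(x)-T_k(x')|\le\frac{\rho_k(x_k,x_k')}{1-\theta}+AD_k(x,x').$$

**(P2)** If $\mathcal C_{k,i}(x)$ and $\mathcal C_{k,i}(x')$ intersect, then $D_k(x,x')\le2^{-i}$.

**(P3)** The coins in $\mathcal C_{k,1}(x),\dots,\mathcal C_{k,i}(x)$ determine $\max\{T_k(x),2^{-i}\}$. For $i=n$ they determine $T_k(x)$.

**(P4)** There is $A_0\ge1$ such that, for integers $0\le i<i+v\le n$, conditionally on all coins outside $\bigcup_{i'>i}\mathcal C_{k,i'}(x)$,

$$\Pr\big(T_k(x)\le2^{-i-v}\big)\le A_02^{-d_kv}.$$

The hard objective is

$$S_{K+1}=0,\qquad S_k=\max\{T_k,\theta S_{k+1}\},\qquad f=(1+\theta)\sum_{k=1}^KS_k.\tag{2}$$

A large inner error thus masks every smaller outer error.

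**Proposition 2 (Lower bound).** *Assume (P1)–(P4), and that $K=1$ or $m\ge m_0$. Then (2) satisfies (H2) and (H3) for every outcome of the coins. Put $\lambda=\log(b\,2^{3\bar d}A_0^K)$. If an $N$-round policy has regret at most $\varepsilon$ with probability at least $1-\delta$ on each of these objectives, then*

$$N+1\ge\frac{P\,V(n-C,\,m-C)}{(1+C/\lambda)\,\lambda^K}.$$

Appendix A.4 constructs gauges on trees with $A_0=2$, and convex gauges on cubes with $A_0=O(n^{\bar d})$.

## 7 Conclusion

Under (H1)–(H3), a summed bound survives as long as the coupling is at most polynomial in the width. With much stronger coupling, and before the width becomes polynomial in $1/\varepsilon$, the round complexity is the volume of the nested tasks divided by the volume that one batch can guess. When $\Lambda\ge1/\varepsilon$, this ratio is the product of the single-level costs.

We have not determined the leading constant for $m=O(\beta)$, or the frontier on cubes for $b\ll\log(1/\varepsilon)$. A growing number of levels and noise much larger than $\varepsilon$ are also outside these results.

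## REFERENCES

Anonymous. Trading adaptive depth for parallel width in prior-guided search. Submission to ICLR, 2027.

G. Badkobeh, P. K. Lehre, and D. Sudholt. Unbiased black-box complexity of parallel search. *PPSN*, 2014.

A. E. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *Journal of Computational and Graphical Statistics*, 15, 2006.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.

K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

R. M. Karp and W. L. Miranker. Parallel minimax search for a maximum. *Journal of Combinatorial Theory*, 4, 1968.

K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.

Y. Liu, Y. Shu, and T. Wang. Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733, 2024.

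R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

Ya. D. Sergeyev and V. A. Grishagin. Parallel asynchronous global search and the nested optimization scheme. *Journal of Computational Analysis and Applications*, 3, 2001.

M. Snir. On parallel searching. *SIAM Journal on Computing*, 14, 1985.

A. K. Uht and V. Sindagi. Disjoint eager execution: An optimal form of speculative execution. *MICRO*, 1995.

E. E. Witte, R. D. Chamberlain, and M. A. Franklin. Parallel simulated annealing using speculative computation. *IEEE Transactions on Parallel and Distributed Systems*, 2, 1991.

## A Formal Theory

### A.1 Notation and counting

The function $V$ is nondecreasing in both arguments and homogeneous of degree $K$. We have $V(n,n)=n^K/K!$, and $V(n,m)\sim nm^{K-1}$ when $m=o(n)$. Comparison with boxes gives

$$K^{-K}nm^{K-1}\le V(n,m)\le nm^{K-1}\qquad(0\le m\le n).\tag{3}$$

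Let $U_k(B)$ count the positive integer vectors $(v_k,\dots,v_K)$ with $\sum_{h\ge k}d_hv_h\le B$, and set $U_{K+1}(B)=\mathbf 1\{B\ge0\}$. Then

$$U_k(B)=\sum_{v\ge1}U_{k+1}(B-vd_k).\tag{4}$$

The unit cubes $v-[0,1)^K$ counted by $U_1(B)$ lie in the simplex $\{t\ge0:\langle d,t\rangle\le B\}$. Up to a null set, they cover the corresponding simplex for $B-\bar d$. Hence, for $B\ge0$,

$$(B-\bar d)_+^K/P\le U_1(B)\le B^K/P.\tag{5}$$

### A.2 Proof of Proposition 1

Choose $b_0$ so that $Q\ge1+3\chi$, $B_0\ge2\bar d$ and $w^K\le2^q$ for all $b\ge b_0$.

#### A.2.1 Accuracy

Suppose that prefixes $u,u'$ of length $k-1$ differ only in block $h$. Add (H2) for $u$ at $s(u')$ to (H2) for $u'$ at $s(u)$, and apply (H3) twice. This gives

$$\rho_k(s(u),s(u'))\le\chi\Lambda^{k-h}\rho_h(u_h,u_h').\tag{6}$$

Call a tail $z=(z_k,\dots,z_K)$ an *$a$-start* for $u$ if

$$\rho_h\big(z_h,s(u,z_k,\dots,z_{h-1})\big)\le r_a\Lambda^{h-k}\qquad\text{for all }h\ge k.$$

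Every tail is a $0$-start. Summing (H2) over the levels shows that $z$ is an $a$-start whenever $f(u,z)-F_{k-1}(u)\le r_a$.

**Lemma 1.** *If a level-$k$ job begins with an $a$-start, then for $a<j\le\ell$,*

$$f(u,z^j)-F_{k-1}(u)\le\frac{K+1-k}{K}\,r_j.$$

*Proof.* Use downward induction on $k$ and, within a job, induction on $j$. At step $j$, the tail $z^{j-1}$ is a $(j-1)$-start and $z^i$ is an $i$-start. Therefore the ball being covered contains $s(u)$, and every net point $y$ satisfies

$$\rho_k(y,z_k^i)\le2r_{j-1}+r_i\le3r_i.$$

We check that each child has a valid start. This is automatic if $i-\gamma-1\le0$. Otherwise $\gamma<J$, so $m<n$ and $\Lambda\le Q^\gamma$. For $h>k$, inequality (6) then gives

$$\rho_h\big(z_h^i,s(u,y,z^i_{k+1},\dots,z^i_{h-1})\big)\le(1+3\chi)r_i\Lambda^{h-k}\le r_{i-\gamma-1}\Lambda^{h-k-1},$$

as required.

Each child therefore returns a design whose loss is within $(K-k)r_j/K$ of $F_k(u,y)$. For $k=K$ this is immediate. By (H3), some net point has $F_k(u,y)-F_{k-1}(u)\le r_j/(2K)$. Selecting by observed losses costs at most $\varepsilon/(2K)\le r_j/(2K)$ more. Adding the three errors proves the claim. □

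Speculation changes only when a child runs, so the root reports a design of regret at most $r_J=\varepsilon$.

#### A.2.2 Width

We have $|Y_v|\le M^{vd_k}$. By (4) and induction, a level-$k$ job offered $B$ uses at most $U_k(B)M^B$ evaluations. Also $U_1(B_0)\le w^K\le2^q$, and

$$B_0\log M=(q-1-\log c_1)(q+\log c_1)\le\beta-q.$$

So a round uses at most $b$ evaluations.

#### A.2.3 Depth

An unfinished level-$k$ job that is offered $B$ *earns* $U_k(B)$ in that round. Put $G=w+\gamma+1$. Every child job has at most $G$ steps. Define $E_{K+1}\equiv1$ and

$$E_k(\ell)=\sum_{j=\max\{1,\ell-G+1\}}^{\ell+w}E_{k+1}(j).$$

By induction, each $E_k$ is nondecreasing.

**Lemma 2.** *A job at level $k\le K$ with indices $a,\ell$ earns at most $\sum_{j=a+1}^{\ell+w}E_{k+1}(j)$ in total. In particular, it earns at most $E_k(\ell)$ if it has at most $G$ steps.*

*Proof.* A job at level $K+1$ earns at most one. Proceed by downward induction, considering any finite number of rounds. In each round, charge the term $U_{k+1}(B-vd_k)$ of (4) to the index $j_0+v$. Only indices in $(a,\ell+w]$ receive nonzero charges.

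Fix such an index $j$, and take the last round in which it receives a nonzero charge. Let $j'\le\min\{j,\ell\}$ be the first incomplete step at the start of that round. Some child $(j',y)$ with $y\in\mathrm{Net}_{j'}(z_k^{j'-1})$ is then unfinished.

Consider any round in which $j$ receives a nonzero charge, and let $j_0$ and $B$ be the values in that round. Then $j_0<j'$. Also $y\in Y_{j'-j_0}$, because $z_k^{j_0},\dots,z_k^{j'-1},y$ passes through successive nets. So the child is offered

$$B-(j'-j_0)d_k\ \ge\ B-(j-j_0)d_k\ \ge\ 0.$$

It is still unfinished, and so it earns at least the charge to $j$. The total charge to $j$ is therefore at most $E_{k+1}(j')\le E_{k+1}(j)$. Sum over $j$. □

The root earns $U_1(B_0)$ in each round until it finishes. Expanding the sums in Lemma 2 shows that its number of rounds $N$ satisfies

$$N\,U_1(B_0)\le\#\{j\in\mathbb Z_{\ge1}^K:\ j_1\le J+w,\ -w\le j_k-j_{k+1}\le w+\gamma\text{ for }k<K\}.$$

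Map $j$ to $e_k=j_k-j_{k+1}+w$ for $k<K$ and $e_K=j_K-1$. The disjoint cubes $e+[0,1)^K$ show that the count is at most $V(J+2Kw,\gamma+3w)$. By (5),

$$N\le\frac{P\,V(J+2Kw,\gamma+3w)}{(B_0-\bar d)^K}.$$

Multiply the numerator and denominator by $q^K$. We have $qJ\le n+q$, $q\gamma\le m+q$, $qw=O(\beta)$, and $q(B_0-\bar d)=\beta-O(\sqrt\beta)$. Proposition 1 follows. □

### A.3 Proof of Proposition 2

#### A.3.1 The objectives belong to the class

Write $f=(1+\theta)\Psi(T_1,\dots,T_K)$, where

$$\Psi(T)=\sum_k\max_{h\ge k}\theta^{h-k}T_h.$$

In each argument, $\Psi$ is convex and nondecreasing, with slope at most $1/(1-\theta)$. Setting the later blocks successively to their centers makes their gauges vanish. Hence $F_0=0$ and

$$F_k=(1+\theta)\Psi(T_1,\dots,T_k,0,\dots,0).\tag{7}$$

The $k$-th summand of $\Psi$ in (7) is $T_k$. So $F_k-F_{k-1}\ge(1+\theta)T_k\ge\rho_k(x_k,s_k(x))$, which is (H2).

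By (P1), the slope of $F_k$ in block $k$ is at most $(1+\theta)/(1-\theta)^2\le\chi$. Its slope in block $h<k$ is at most

$$\frac{1+\theta}{1-\theta}\Big(\frac1{1-\theta}+KA\,2^{(k-h)g}\Big)\le\chi(1+KA)2^{(k-h)g}\le\chi\Lambda^{k-h}.$$

This is (H3).

#### A.3.2 What a query reveals

Fix the policy's random seed. Treat its report as a query in round $N+1$, and order all queries consistently with their rounds.

Say that $x$ *opens* $(k,i)$ if $S_k(x)\le2^{1-i}$, where $1\le i\le n$. When $x$ is queried, expose $\mathcal C_{k,i}(x)$ for every pair that it opens. Do this in decreasing order of $k$ and increasing order of $i$.

The pair $(k,1)$ is always opened. For $i>1$, whether $x$ opens $(k,i)$ is determined by $S_{k+1}(x)$ and $\max\{T_k(x),2^{1-i}\}$, and (P3) shows that the latter is already known. If the last opened index is $i<n$, then $S_k(x)>2^{-i}$, so

$$S_k(x)=\max\{T_k(x),2^{-i},\theta S_{k+1}(x)\}\tag{8}$$

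is known too. If the last index is $n$, then $T_k(x)$ itself is known.

Thus the exposed coins determine $f(x)$, and every decision to expose depends only on coins already exposed. Given the history, the unexposed coins are independent with their original laws.

For a round $t$ and a design $x$, let $\phi_k^t(x)$ be the largest $i$ such that some query $x'$ from an earlier round opens $(k,i)$ and has $D_k(x,x')\le2^{-i}$. Set $\phi_k^t(x)=0$ if there is none. By (P2), all coins in $\mathcal C_{k,i}(x)$ with $i>\phi_k^t(x)$ are unexposed at the start of round $t$.

For $v\in\mathbb Z_{\ge1}^K$, call a query $x$ of round $t$ *$v$-lucky* if every $k$ with $v_k\ge4$ satisfies

$$\phi_k^t(x)+v_k-3\le n\qquad\text{and}\qquad T_k(x)\le2^{-(\phi_k^t(x)+v_k-3)}.$$

Different levels use disjoint coins. By (P4), given the earlier rounds, a query is $v$-lucky with probability at most $A_0^K2^{3\bar d-\langle d,v\rangle}$. Let $\mathcal L_t$ be the set of vectors $v$ for which some query of round $t$ is $v$-lucky. A union bound gives

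$$\Pr(v\in\mathcal L_t)\le2^{\lambda-\langle d,v\rangle}.\tag{9}$$

#### A.3.3 Every task needs its own lucky guess

Define the set of tasks

$$\mathcal I=\{j\in\{1,\dots,n\}^K:\ \kappa\le j_k-j_{k+1}\le g'\text{ for }k<K\}.$$

**Lemma 3.** *If some query opens $(1,n)$, then $|\mathcal I|\le\sum_{t=1}^{N+1}|\mathcal L_t|$.*

*Proof.* Fix such a query $x^0$. We construct an injection $j\mapsto(t,v)$ on $\mathcal I$ with $v\in\mathcal L_t$.

*Witnesses.* For $k=1,\dots,K$, let $x^k$ be the first query that opens $(k,j_k)$ and satisfies $D_k(x^k,x^{k-1})\le2^{-j_k}$. Such a query exists because $x^{k-1}$ itself qualifies. For $k=1$ this is clear. For $k>1$ it follows from

$$S_k(x^{k-1})\le2^\kappa S_{k-1}(x^{k-1})\le2^{\kappa+1-j_{k-1}}\le2^{1-j_k}.$$

In particular, $x^k$ comes no later than $x^{k-1}$. It depends on $j$ only through $j_1,\dots,j_k$.

Let $t$ be the round of $x^K$, and put

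$$v_k=j_k-\phi_k^t(x^{k-1}).$$

Then $v_k\ge1$. Otherwise a query before round $t$ would qualify in the definition of $x^k$, although $x^k$ is the first such query and lies in round $t$ or later.

*Injectivity.* Given $t$ and $j_1,\dots,j_{k-1}$, the witness $x^{k-1}$ is determined. Then $j_k=v_k+\phi_k^t(x^{k-1})$. So $(t,v)$ determines $j$.

*Luck.* We show that $x^K$ is $v$-lucky. By (1), $D_k\le2^{-(h-k)g}D_h$ for $h\ge k$. Since $j_h\ge j_k-(h-k)g'$ and $g-g'\ge1$,

$$D_k(x^K,x^{k-1})\le\sum_{h=k}^K2^{-(h-k)g-j_h}\le2^{1-j_k}.\tag{10}$$

For $k<K$, combine (P1), (1), and (10) at level $k+1$:

$$T_k(x^K)\le T_k(x^k)+(A+2)2^{-g}D_{k+1}(x^K,x^k)\le2^{1-j_k}\big(1+(A+2)2^{g'-g}\big)\le2^{2-j_k}.\tag{11}$$

The final bound also holds for $k=K$, because $x^K$ opens $(K,j_K)$.

Now let $v_k\ge4$ and write $\phi=\phi_k^t(x^{k-1})$. Suppose that $\phi_k^t(x^K)\ge\phi+2$. Then some query $x'$ before round $t$ opens $(k,\phi+2)$ and has $D_k(x',x^K)\le2^{-\phi-2}$. By (10),

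$$D_k(x',x^{k-1})\le2^{-\phi-2}+2^{1-\phi-v_k}\le2^{-\phi-1}.$$

As $x'$ also opens $(k,\phi+1)$, this contradicts the definition of $\phi$. Hence $\phi_k^t(x^K)+v_k-3\le j_k-2$. Together with (11), this shows that $x^K$ is $v$-lucky. □

#### A.3.4 Counting rounds

Let $Z$ count the pairs $(t,v)$ with $v\in\mathcal L_t$ and $\langle d,v\rangle>\lambda$. For an integer $i\ge0$, at most $C(\lambda+i+1)^{K-1}$ vectors have $\langle d,v\rangle\in(\lambda+i,\lambda+i+1]$. So (9) gives

$$\mathbb EZ\le C(N+1)\lambda^{K-1}.$$

A successful report has $S_1\le f\le2^{-n}$, so it opens $(1,n)$. On success, Lemma 3 and (5) therefore give

$$|\mathcal I|\le(N+1)\lambda^K/P+Z.$$

Averaged over the coins and the seed, success has probability at least $1-\delta$. Markov's inequality yields

$$|\mathcal I|\le(N+1)\Big(\frac{\lambda^K}P+\frac{C\lambda^{K-1}}{1-\delta}\Big).$$

Finally, take $e$ in the region defining $V(n-K\kappa,g'-\kappa)$ and set $j_k=\sum_{h\ge k}(\lfloor e_h\rfloor+\kappa)$. Then $j\in\mathcal I$, and each $j$ arises from at most one unit cube. Thus $|\mathcal I|\ge V(n-K\kappa,g'-\kappa)$. Since $g'=m-O(1)$, Proposition 2 follows. □

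### A.4 Two hard families

#### A.4.1 Trees

Let $X_k$ consist of strings of length $n$ whose $i$-th symbol has $2^{\lfloor id_k\rfloor-\lfloor(i-1)d_k\rfloor}$ possible values. Distinct strings whose longest common prefix has length $a$ are at distance $2^{-a}$. Balls are cylinders, and counting subcylinders gives (H1) with constant $2^{1+d_k}$.

Each $D_k$ satisfies the ultrametric inequality, so $D_k(x,x')\le2^{-i}$ is an equivalence relation. Give each class one coin of type $(k,i)$, uniform on the $i$-th alphabet of $X_k$. Let $\mathcal C_{k,i}(x)$ consist of the coin of the class of $x$. Let this coin be the $i$-th symbol of $s_k(x)$, and set

$$T_k(x)=\rho_k(x_k,s_k(x)).$$

If $D_k(x,x')\le2^{-i}$, the two centers agree in their first $i$ symbols. Hence $\rho_k(s_k(x),s_k(x'))\le2D_k(x,x')$, which gives (P1). Properties (P2) and (P3) hold by construction. The event in (P4) requires symbols $i+1,\dots,i+v$ to match, which has probability at most $2\cdot2^{-d_kv}$. So $A_0=2$.

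#### A.4.2 Cubes

Cubes with the sup norm satisfy (H1) with constant $2^{d_k}$.

For each $(k,i)$, place a grid on $X_1\times\dots\times X_{k-1}$ with mesh $2^{-i-1-(k-h)g}$ in block $h$. For $k=1$ the grid is a single vertex. Give each vertex a coin uniform on $[-1,1]^{d_k}$, and let $\xi_{k,i}(x)$ be the multilinear interpolation of these coins. Let $\mathcal C_{k,i}(x)$ contain the coins at the vertices of all closed cells containing $(x_1,\dots,x_{k-1})$. Then (P2) holds, and

$$\|\xi_{k,i}(x)-\xi_{k,i}(x')\|\le\bar d\,2^{i+2}D_k(x,x').\tag{12}$$

Put $\eta=\theta/(2n+3)$. For $\tau\ge0$, let $\omega_i(\tau)$ be the length of $[2^{-i},2^{1-i}]\cap[\tau,\infty)$. Define a moving center and a radius:

$$c(\tau)=\tfrac12\mathbf 1+\eta\sum_{i=1}^n\omega_i(\tau)\,\xi_{k,i}(x),\qquad R(\tau)=\tau+2\eta\sum_{i=0}^n\min\{\tau,2^{-i}\}.$$

The center stays in $X_k$ and is $\eta$-Lipschitz in $\tau$. The function $H(\tau)=R(\tau)-\|x_k-c(\tau)\|$ therefore has slope in $[1-\eta,1+\theta]$. It satisfies $H(0)\le0\le H(1)$. Let $T_k(x)$ be its unique zero, and let $s_k(x)=c(0)$.

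*Property (P1).* The gauge vanishes at the center, and $\|x_k-s_k(x)\|=-H(0)\le(1+\theta)T_k(x)$. By (12), replacing $x$ by $x'$ changes $H$ uniformly by at most

$$\|x_k-x_k'\|+4\eta n\bar d\,D_k(x,x').$$

Dividing by the minimum slope $1-\eta$ proves the Lipschitz bound, because $4\eta n\le1$ and $\eta\le\theta\le1/2$.

*Property (P3).* We have $\max\{T_k(x),2^{-i}\}=\min\{\tau\ge2^{-i}:H(\tau)\ge0\}$. On this range, $H$ involves only $\xi_{k,1}(x),\dots,\xi_{k,i}(x)$. For $i=n$ these values determine all of $H$.

*Property (P4).* Some coin has weight at least $2^{-\bar d}$ in $\xi_{k,i+1}(x)$. Given all other coins, $s_k(x)$ is uniform on a cube of half-side at least $\eta2^{-i-1-\bar d}$. The event $T_k(x)\le2^{-i-v}$ forces $\|x_k-s_k(x)\|\le2^{1-i-v}$. Comparing volumes gives (P4) with

$$A_0=(2^{\bar d+2}/\eta)^{\bar d}=O(n^{\bar d}).$$

*Convexity.* At each breakpoint $2^{-i}$, the slope of $R$ drops by $2\eta$, while the slope of any coordinate $c_l$ changes by at most $2\eta$. So the functions $R\pm c_l$ are concave. For a fixed prefix, the epigraph of $T_k$ is

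$$\{(y,\tau)\in X_k\times[0,\infty):\ \pm y_l\le R(\tau)\pm c_l(\tau)\text{ for all }l\},$$

which is convex. By (7), $F_k(u,\cdot)$ is convex.

*Germs.* For $x'$ close to $x$ we have $\mathcal C_{k,i}(x')\subseteq\mathcal C_{k,i}(x)$. The strict inequality $S_k(x)>2^{-i}$ behind (8) also persists near $x$, by continuity. Downward induction on $k$ shows that the coins exposed at $x$ determine the germ of every $S_k$ there, and hence the germ of $f$. The proof of Proposition 2 therefore applies unchanged to germ feedback.

### A.5 Proof of Theorems 1–3

**Theorem 1.** For $b\ge b_0$, the upper bound follows from Proposition 1 and (3). For $b<b_0$, split each batch of width $b_0$ into a bounded number of rounds.

For the lower bound use the tree family, for which $\lambda=\beta+O(1)$. Let $C'$ be a sufficiently large constant. If $m\ge C'\beta$, then Proposition 2 and (3) give

$$N^\star=\Omega(nm^{K-1}/\beta^K),$$

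which is the claimed order.

If $m<C'\beta$, the claimed order is $1+n/\beta$. Take the one-level hard objective $f_1$ and fixed points $o_k\in X_k$, and set

$$f(x)=f_1(x_1)+\sum_{k\ge2}\rho_k(x_k,o_k).$$

This satisfies (H2) and (H3) with $\Lambda=1$, and its added terms are known to the policy. Proposition 2 with $K=1$, together with $N^\star\ge1$, gives $N^\star=\Omega(1+n/\beta)$.

**Theorem 2.** Since $m\le n$, monotonicity and homogeneity give, for $0\le a\le m$,

$$V(n+a,m+a)\le(1+a/m)^KV(n,m),\qquad V(n-a,m-a)\ge(1-a/m)^KV(n,m).$$

Apply these with $a=O(\beta)=o(m)$ in Propositions 1 and 2. On trees, $\lambda=(1+o(1))\beta$. Both bounds are then $(1+o(1))PV(n,m)/\beta^K$. This quantity tends to infinity by (3), so the extra round in Proposition 2 is negligible.

**Theorem 3.** The upper bounds apply because cubes satisfy (H1). For the lower bounds use the family of Appendix A.4.2, which has convex levels and permits germ feedback. The terms $\rho_k(x_k,o_k)$ added above are convex too. Here $\lambda=\beta+O(\log(n+1))$. This is $O(\beta)$ when $b\ge n$, and it is $(1+o(1))\beta$ when $\beta/\log n\to\infty$. The two preceding arguments then apply unchanged. □
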